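# Target Filters or Clutter Filters? Reflection Inequalities for the Fukunaga-Koontz Transform, with Applications to Reduced-Rank Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two zero-mean Gaussian classes, target and clutter. The Fukunaga-Koontz transform (FKT) attaches an eigenvalue $\lambda\in(0,1)$ to each filter, and the usual rule keeps the $k$ filters whose eigenvalues are farthest from $1/2$. This rule ignores the side of $1/2$ on which an eigenvalue lies. We ask how the sides affect the exact error probability.

Order the filters by decreasing distance from $1/2$, and record their sides as a sequence of signs. One sequence has no larger Bayes error than a different one, for all distances and all target priors up to $1/2$, if and only if their partial sums satisfy

$$S_j\ge |S'_j|,\qquad j=1,\dots,k.$$

Consequently, if the $k$ selected eigenvalues all exceed $1/2$, the FKT is Bayes optimal among all rank $k$ classifiers for these priors, whatever the other eigenvalues are. We also prove that it then maximizes the detection probability at every false alarm rate up to its equal-error rate. This range cannot be enlarged in general.

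When the selected eigenvalues lie on both sides, optimality can fail, even under the plateau condition of Huo et al.

## 1 Introduction

The transform of Fukunaga and Koontz [7] produces filters that respond mainly to targets and filters that respond mainly to clutter. Huo et al. [8] studied the detector built from $k$ of them. They asked whether the eigenvalues farthest from $1/2$ minimize the error probability, and stated that they do under a *plateau condition*: at least $k$ eigenvalues tie for the greatest distance. They identified the interaction among the eigenvalues as the obstacle to a general theorem.

The plateau raises a further question. The eigenvalues $\epsilon$ and $1-\epsilon$ tie, and with equal priors they perform equally well when used alone. Should a detector use some of each kind, or only one kind? More generally, if the distances from $1/2$ are fixed, which arrangements of sides are better than others?

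Earlier work replaces the error probability by a more tractable criterion. Kadota and Shepp [9] showed that the FKT choice minimizes the Hellinger integral, which does not depend on the sides. Dwivedi, Wang and Tajer [5] treat several divergences by eigenvalue interlacing, and handle total variation through bounds. Chen and Kortje [3] show that the two Kullback-Leibler divergences select the same subspace when the *entire* spectrum is on one side. Total variation is known up to universal constant factors [1, 4], which is too coarse to rank comparable sets of filters. The difficulty of the exact problem is also noted in [12]. We know of no earlier general comparison of exact error probabilities under changes of side.

Section 2 reviews the FKT and fixes notation. Section 3 states and proves the comparison theorems and their consequences for rank $k$ classifiers. Section 4 gives examples, including a counterexample to the plateau theorem of [8]. Section 5 concludes, and Appendix A proves a lemma on densities.

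## 2 Fukunaga-Koontz Transform & Filter Banks

Let the target and clutter distributions on $\mathbb R^n$ be $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$, with positive definite covariances. Let $\lambda_i$ be the eigenvalues of $(\Sigma_1+\Sigma_2)^{-1/2}\Sigma_1(\Sigma_1+\Sigma_2)^{-1/2}$. The FKT yields independent coordinates $y_i$, with variance $\lambda_i$ for targets and $1-\lambda_i$ for clutter. We call

$$\tau_i=2\lambda_i-1\in(-1,1)$$

the *contrast* of the $i$-th filter, and $|\tau_i|$ its *size*. Target filters have positive contrast, and clutter filters have negative contrast.

A *bank* $A$ is a finite multiset of contrasts, possibly empty, regarded as the corresponding testing problem. We write $A\cup B$ for the union with multiplicities, and $-A$ for $A$ with all signs reversed. A bank is *symmetric* if $A=-A$. For signs $\sigma\in\{\pm1\}^k$ and sizes $a_1,\dots,a_k$, we write $\sigma a$ for the bank with entries $\sigma_ia_i$.

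A test, possibly randomized, has a false alarm rate $\alpha$ and a miss rate $\beta$. Let $\beta_A(\alpha)$ be the least miss rate attainable from $A$ at false alarm rate $\alpha$. This function decreases continuously and strictly from 1 to 0. Its fixed point $\alpha_A$ is the *equal-error rate*. Define also

$$R_A(c)=\min_{\text{tests}}\left(e^{c/2}\alpha+e^{-c/2}\beta\right).$$

With target and clutter priors $\pi_T$ and $\pi_C$, the Bayes error is $\sqrt{\pi_T\pi_C}\,R_A(c)$, where $c=\log(\pi_C/\pi_T)$. Thus $c\ge0$ means that targets are no more frequent than clutter. Exchanging the classes gives $R_{-A}(c)=R_A(-c)$, and shows that $\beta_{-A}$ is the inverse function of $\beta_A$.

Let $p$ and $q$ be the target and clutter densities of $A$. Put $\rho_A=\int\sqrt{pq}$, and let $X_A$ denote $\log(p/q)$ under the Gaussian density $\sqrt{pq}/\rho_A$. Direct calculation gives

$$\rho_A=\prod_i(1-\tau_i^2)^{1/4},\qquad X_A=\sum_i\left(\tau_iZ_i^2-\operatorname{artanh}\tau_i\right),\tag{1}$$

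where the $Z_i$ are independent standard normal variables. Since $R_A(c)=\int\min(e^{c/2}q,e^{-c/2}p)$, we have

$$R_A(c)=\rho_A\,Ee^{-|X_A-c|/2},\qquad Ee^{X_A/2}=Ee^{-X_A/2}=1/\rho_A.\tag{2}$$

This change of measure is standard; a related representation of total variation is used in [10]. The following reduction is also standard.

**Lemma 2.1** *Let $a_1\ge\dots\ge a_k$ be the $k$ largest sizes in the spectrum. For every $k\times n$ matrix $W$ of rank $k$, there is a sign sequence $\sigma$ such that every pair of error rates attainable from $Wy$ is attainable from $\sigma a$.*

*Proof.* The covariances of $y$ are $\frac12(I\pm M)$, where $M=\operatorname{diag}(\tau_i)$. After an invertible change of the outputs, $WW^T=I_k$ and $WMW^T$ is diagonal. Thus $Wy$ is a bank whose sizes are the singular values of $WMW^T$. The $i$-th largest of these is at most $a_i$.

If $y_0$ has contrast $\tau$, if $0\le\theta\le1$, and if $Z$ is an independent standard normal variable, then $\sqrt\theta\,y_0+\sqrt{(1-\theta)/2}\,Z$ has contrast $\theta\tau$. Hence $Wy$ can be simulated from a suitable $\sigma a$ without knowing the class. ∎

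## 3 Optimal orientation of a filter bank

Section 3.1 compares banks with the same sizes. Section 3.2 applies the comparison to rank $k$ classifiers, and Section 3.3 proves the comparison theorems.

### 3.1 Reflection inequalities

**Condition 3.1 (Ballot condition)** *A bank satisfies the ballot condition if its negative entries can be matched to distinct positive entries of at least the same size.*

**Theorem 3.2** *If $A$ and $B$ satisfy the ballot condition and $c\ge0$, then*

$$R_{A\cup B}(c)\le R_{A\cup(-B)}(c).$$

*Equality holds exactly when $B$ is symmetric, or when $A$ is symmetric and $c=0$.*

This inequality accounts for every comparison of sign sequences that is valid for all sizes and all $c\ge0$.

**Theorem 3.3** *Let $\sigma\ne\sigma'$ belong to $\{\pm1\}^k$, with partial sums $S_j$ and $S'_j$. The following are equivalent.*

1. *$R_{\sigma a}(c)\le R_{\sigma'a}(c)$ for all $1>a_1\ge\dots\ge a_k>0$ and all $c\ge0$.*
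2. *$S_j\ge|S'_j|$ for $j=1,\dots,k$.*

In particular, the all-positive sequence is best when $c\ge0$. Its advantage at a fixed false alarm rate extends to the equal-error point.

**Theorem 3.4** *Let $F$ be a bank with positive entries, and let $G$ be obtained by reversing at least one sign. Then*

$$\beta_F(\alpha)\le\beta_G(\alpha),\qquad 0<\alpha\le\alpha_F.$$

*Equality holds only when $G=-F$ and $\alpha=\alpha_F$.*

### 3.2 Consequences for rank $k$ classifiers

A *rank $k$ classifier* is an arbitrary test based on $k$ linear features.

**Theorem 3.5** *Suppose that the $k$ eigenvalues farthest from $1/2$ can be chosen to lie above $1/2$, and let $F$ be their bank. Among all rank $k$ classifiers, the likelihood ratio tests based on $F$ minimize*

1. *the Bayes error, for every prior $0<\pi_T\le1/2$;*
2. *the miss rate, at every false alarm rate $0<\alpha\le\alpha_F$.*

*Proof.* By Lemma 2.1, it suffices to compare $F$ with the banks obtained from it by changing signs. Apply Theorems 3.3 and 3.4. ∎

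The omitted eigenvalues may lie on either side of $1/2$. Exchanging the classes gives the corresponding statement for $k$ clutter filters.

We can now answer the question about the plateau. Fix $0<a<1$, and let $F_r$ have $r$ entries equal to $a$ and $k-r$ entries equal to $-a$. Its likelihood ratio test is exactly the difference-of-energies detector of [8].

**Corollary 3.6**

1. *With equal priors, the Bayes error of $F_r$ is a strictly decreasing function of $|2r-k|$. The most balanced bank is the worst.*
2. *Suppose that $a$ is the largest size in the spectrum, and that $a$ and $-a$ each occur at least $k$ times. Among rank $k$ classifiers, $F_k$ minimizes the miss rate at $\alpha\in(0,1)$ exactly when $\alpha\le\alpha_{F_k}$, and $F_0$ does so exactly when $\alpha\ge\alpha_{F_k}$. No $F_r$ with $0<r<k$ is optimal at any such $\alpha$.*

*Proof.* We have $R_{F_r}(0)=R_{F_{k-r}}(0)$. For $k/2\le r<k$, let $A$ have $r$ entries $a$ and $k-r-1$ entries $-a$, and let $B=\{a\}$. Theorem 3.2 gives $R_{F_{r+1}}(0)<R_{F_r}(0)$. Part 2 follows from Lemma 2.1, Theorem 3.4, and Theorem 3.4 with the classes exchanged. ∎

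Part 2 shows that the range of $\alpha$ in Theorem 3.5 is sharp. Part 1 gives a converse to its hypothesis on the signs.

**Corollary 3.7** *Let $\sigma\in\{\pm1\}^n$ contain both signs among its first $k$ entries, and both signs among the rest. There are sizes $1>a_1>\dots>a_n>0$ for which the first $k$ filters of $\sigma a$ are not Bayes optimal at equal priors.*

*Proof.* Start with equal sizes. Replace a selected filter of the minority sign (either sign, in a tie) by an omitted filter of the other sign. By Corollary 3.6, the error strictly decreases. By (1) and (2), this remains true after a small perturbation of the sizes. ∎

### 3.3 Proof of the reflection inequalities

There are six steps. The first three prove Theorem 3.2, the fourth proves Theorem 3.3, and the last two prove Theorem 3.4.

#### 3.3.1 Two product formulas

For a random variable $\xi$ with $Ee^{|\xi|/2}<\infty$, and for $t\ge0$, define

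$$m_\xi(t)=E\left[2\sinh(\xi/2)\,1_{\{|\xi|\le t\}}\right],\qquad u_\xi(t)=E\left[\operatorname{sgn}(\xi)e^{-|\xi|/2}\,1_{\{|\xi|>t\}}\right].$$

For two independent such variables, put $J(\xi,\eta)=Ee^{-|\xi-\eta|/2}-Ee^{-|\xi+\eta|/2}$. Then

$$J(\xi,\eta)=\int_0^\infty m_\xi(t)m_\eta(t)\frac{e^t\,dt}{(e^t-1)^2}=\int_0^\infty u_\xi(t)u_\eta(t)\,e^t\,dt.\tag{3}$$

These are exponential analogues of the formula for $E|\xi+\eta|-E|\xi-\eta|$ of Buja, Logan, Reeds and Shepp [2].

To prove (3), note that $K(x,y)=e^{-|x-y|/2}-e^{-|x+y|/2}$ is bounded, symmetric, and odd in each variable. For $0<x\le y$,

$$K(x,y)=4\sinh\frac x2\sinh\frac y2\int_y^\infty\frac{e^t\,dt}{(e^t-1)^2}=e^{-x/2}e^{-y/2}\int_0^xe^t\,dt.$$

Fubini's theorem gives (3). It also gives

$$\int_0^\infty u_\xi(t)e^t\,dt=2E\sinh(\xi/2).\tag{4}$$

By (1) and (2), for independent $X_A$ and $X_B$,

$$R_{A\cup(-B)}(c_1-c_2)-R_{A\cup B}(c_1+c_2)=\rho_A\rho_B\,J(X_A-c_1,X_B-c_2).\tag{5}$$

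We may therefore study the two banks separately.

#### 3.3.2 Convex log-likelihood ratios

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Ehrhard's inequality [6] states that, for a standard Gaussian measure $\gamma$, convex sets $C_0,C_1$ of positive measure, and $0<\theta<1$,

$$\Phi^{-1}\big(\gamma(\theta C_0+(1-\theta)C_1)\big)\ge\theta\,\Phi^{-1}(\gamma(C_0))+(1-\theta)\,\Phi^{-1}(\gamma(C_1)).$$

We apply it to sublevel sets, as in Paouris and Valettas [13]. The use of a convex transformation to control skewness follows van Zwet [15].

**Lemma 3.8** *Let $\xi=H(Z)$, where $Z$ is a nondegenerate Gaussian vector and $H$ is a convex polynomial of degree at most two. Suppose that $Ee^{|\xi|/2}<\infty$ and $E\sinh(\xi/2)\le0$. Then $m_\xi(t)\le0$ for all $t>0$. The inequality is strict if $H$ is not affine.*

*Proof.* The constant case is immediate. Otherwise, let $\ell=\inf H\ge-\infty$. The density of $\xi$ is positive and real analytic on $(\ell,\infty)$. Indeed, after diagonalizing $H$ and completing squares, either $\xi$ has an independent normal summand, or the assertion follows from polar coordinates.

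By Ehrhard's inequality, $x\mapsto\Phi^{-1}(P(\xi\le x))$ is a concave increasing bijection from $(\ell,\infty)$ onto $\mathbb R$. Its inverse $\psi$ is convex, and $\xi$ has the law of $\psi(Z_1)$.

Write $g(x)=2\sinh(x/2)$. Since $Eg(\xi)\le0$,

$$m_\xi(t)\le-E\left[g(\xi)1_{\{|\xi|>t\}}\right].\tag{6}$$

If $-t\le\ell$, the right side is negative. Otherwise, let $I=\psi^{-1}([-t,t])$, a bounded interval with midpoint $z_0$. Let $L$ be the affine function that agrees with $\psi$ at the endpoints of $I$. Convexity gives $\psi\le L$ on $I$, and $\psi\ge L$ outside $I$.

The function $g\circ L$ is increasing and odd about $z_0$. For $x>0$, the difference $\phi(z_0+x)-\phi(z_0-x)$ has the sign of $-z_0$. Hence, if $z_0\ge0$,

$$m_\xi(t)=\int_Ig(\psi)\phi\le\int_Ig(L)\phi\le0.$$

If $z_0<0$, then (6) gives

$$m_\xi(t)\le-\int_{I^c}g(\psi)\phi\le-\int_{I^c}g(L)\phi<0.$$

Equality therefore requires $\psi=L$ on $I$. By analyticity, $\xi$ is then normal. This is impossible when $H$ is not affine, since $Ee^{\theta\xi}$ is then infinite for large $\theta$. ∎

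#### 3.3.3 Conditioning on neutral directions

The log-likelihood ratio of a bank with negative entries is not convex. Under the ballot condition, we can make it convex by conditioning on coordinates that have the same law in both classes.

Consider a matched pair $a,-b$ in $A$, with $a\ge b>0$. Its covariances are $\frac12(I\pm M)$, where $M=\operatorname{diag}(a,-b)$. An orthogonal change of coordinates brings $M$ to the form

$$\begin{pmatrix}0&\sqrt{ab}\\ \sqrt{ab}&a-b\end{pmatrix}.$$

The first new coordinate is $N(0,1/2)$ in both classes. Given the first, the second has variance $\frac12(1-ab+(a-b))$ for targets and $\frac12(1-ab-(a-b))$ for clutter.

Let $v$ collect these first coordinates over all matched pairs, and let $w$ collect the remaining coordinates. Then

$$\log\frac{p(v,w)}{q(v,w)}=\log\frac{p(w\mid v)}{q(w\mid v)}.$$

Given $v$, the coordinates of $w$ are independent, and each has at least as large a variance for targets as for clutter. The displayed function is therefore a convex polynomial in $w$ of degree at most two. It can be affine only if $A$ is symmetric.

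Under $\sqrt{pq}/\rho_A$, the conditional law of $w$ is Gaussian, with density proportional to $\sqrt{p(w\mid v)q(w\mid v)}$. Thus $E[e^{X_A/2}\mid v]=E[e^{-X_A/2}\mid v]<\infty$. For $c\ge0$, Lemma 3.8 applies conditionally to $X_A-c$. Averaging over $v$ gives

$$m_{X_A-c}(t)\le0,\qquad t>0.\tag{7}$$

If $A$ is not symmetric, (7) is strict for every $t$. If $c>0$, it is strict for large $t$, because its left side tends to $-2\sinh(c/2)/\rho_A$. In the remaining case, $X_A-c$ has a symmetric law and the left side vanishes.

Apply these statements to $A$ at threshold $c$ and to $B$ at threshold $0$. The first formula in (3), together with (5), proves Theorem 3.2. ∎

#### 3.3.4 Large contrasts

Fix real numbers $x_1,\dots,x_k$ and $d$. Let $A_N$ have entries $\tanh(Nx_i)$. We claim that

$$\lim_{N\to\infty}-\frac2N\log R_{A_N}(Nd)=\sum_i|x_i|+\Big|d+\sum_ix_i\Big|.\tag{8}$$

The first term comes from $\rho_{A_N}=\prod_i\cosh(Nx_i)^{-1/2}$. For the second, put $D=N|d+\sum_ix_i|$ and $V=\sum_iZ_i^2$. By (1), $D-V\le|X_{A_N}-Nd|\le D+V$. Hence, for $0<\theta<1$,

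$$2^{-k/2}e^{-D/2}\le Ee^{-|X_{A_N}-Nd|/2}\le(1-\theta)^{-k/2}e^{-\theta D/2}.$$

Letting $N\to\infty$ and then $\theta\to1$ proves (8).

We now prove Theorem 3.3. Assume statement 2. Split $\sigma a$ into the bank $A$ of entries where $\sigma_i=\sigma'_i$ and the bank $B$ of the other entries. The partial sums of their signs are $(S_j+S'_j)/2$ and $(S_j-S'_j)/2$, and both are nonnegative. In each bank, the negative entries can therefore be matched to distinct earlier positive entries. Since $\sigma'a=A\cup(-B)$, Theorem 3.2 gives statement 1.

Conversely, assume statement 1. Choose $h_1>\dots>h_k>0$ such that $x=\sum_i\sigma_ih_i$ differs from $x'=\sum_i\sigma'_ih_i$. Taking $a_i=\tanh(Nh_i)$ and using (8), we obtain

$$|d+x|\ge|d+x'|\qquad\text{for all }d\ge0.$$

Large $d$ gives $x>x'$. The case $d=0$ then gives $x+x'\ge0$. Thus $x\ge|x'|$. Because $\sigma\ne\sigma'$, such vectors $h$ are dense among the nonincreasing nonnegative vectors. Letting $h$ tend to $(1,\dots,1,0,\dots,0)$ gives statement 2. ∎

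#### 3.3.5 Negative thresholds

A likelihood ratio test with $\alpha\le\beta$ may have a negative threshold, which Theorem 3.2 does not cover. For such tests we compare the banks at different thresholds.

**Lemma 3.9** *Let $A$ and $B$ be nonempty banks with positive entries. For every $c<0$, there is $c'$ with $|c'|\le|c|$ and $R_{A\cup B}(c)<R_{A\cup(-B)}(c')$.*

*Proof.* For $c_1\in[c,0]$, put $c_2=c-c_1$, $\xi=X_A-c_1$ and $\eta=X_B-c_2$. By (5), it suffices to find $c_1$ with $J(\xi,\eta)>0$.

If $f_\xi$ is the density of $\xi$, then

$$u_\xi(t)=\int_t^\infty e^{-x/2}\big(f_\xi(x)-f_\xi(-x)\big)\,dx.$$

By Lemma A.1, the integrand is nonpositive up to some $t_0\ge0$ and nonnegative afterwards. It is positive for large $x$. Hence $u_\xi$, and likewise $u_\eta$, has the following property:

$$u\text{ is nondecreasing on some }[0,t_0]\text{ and positive on }[t_0,\infty).\tag{9}$$

Both functions are continuous in $t$ and in $c_1$.

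Let $I_1$ be the set of $c_1$ for which no $t$ satisfies $u_\xi(t)<0<u_\eta(t)$. Define $I_2$ with $\xi$ and $\eta$ exchanged. These sets are closed. They cover $[c,0]$, because (9) places the negative values of each function before its positive values.

If $c_1\in I_1\cap I_2$, then $u_\xi u_\eta$ is nonnegative, and positive for large $t$. Thus $J>0$ by (3).

If the intersection is empty, connectedness shows that one set is all of $[c,0]$. By symmetry, suppose it is $I_1$, and take $c_1=0$. By (2) and (4), $\int_0^\infty u_\xi e^t\,dt=0$. Hence $\{u_\xi<0\}=[0,T)$ for some $0<T<\infty$.

The definition of $I_1$ and continuity give $u_\eta(T)\le0$. By (9), $u_\eta(t)-u_\eta(T)$ is nonpositive for $t<T$, nonnegative for $t>T$, and positive for large $t$. Therefore

$$J(\xi,\eta)=\int_0^\infty u_\xi(t)\big(u_\eta(t)-u_\eta(T)\big)e^t\,dt>0.\qquad∎$$

#### 3.3.6 Final argument

We prove Theorem 3.4. Fix $0<\alpha\le\alpha_F$, and put $\beta=\beta_F(\alpha)\ge\alpha$. Let $c$ be the log-likelihood threshold of the Neyman-Pearson test for $F$ at level $\alpha$. Define

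$$\Gamma(x)=e^{x/2}\alpha+e^{-x/2}\beta,$$

so that $R_F(c)=\Gamma(c)$. If $c\le0$, convexity of $\Gamma$ and the inequality $\alpha\le\beta$ give

$$\Gamma(c')\le\Gamma(c)\qquad\text{whenever }|c'|\le|c|.\tag{10}$$

Suppose that a test based on $G$ has error rates at most $\alpha$ and $\beta$. Then $R_G\le\Gamma$ everywhere. If $G$ contains both signs, this contradicts Theorem 3.2 when $c\ge0$. When $c<0$, it contradicts Lemma 3.9 and (10).

Hence $G=-F$. Theorem 3.2 with $A$ empty excludes $c>0$. For $c\le0$,

$$\Gamma(c)=R_G(-c)\le\Gamma(-c)\le\Gamma(c).$$

The supposed test thus has error rates exactly $(\alpha,\beta)$, and it is a Bayes test for $G$ at threshold $-c$. That Bayes test is unique almost everywhere, and exchanging the classes shows that its error rates are $(\beta,\alpha)$. Therefore $\alpha=\beta=\alpha_F$, and $\beta_G(\alpha)=\beta$. ∎

## 4 Examples

**1. Two filters on a plateau.** Let the eigenvalues be $\epsilon$ and $1-\epsilon$, each repeated at least twice, where $\epsilon<1/2$. Put $\kappa=(1-\epsilon)/\epsilon$. With equal priors, one filter of each kind has Bayes error $\frac2\pi\arcsin\sqrt\epsilon$. Two filters of the same kind have exponentially distributed total energy, and their Bayes error is $\frac12[1-(1-\kappa^{-1})\kappa^{-1/(\kappa-1)}]$.

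| $\epsilon$ | 0.2 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| One of each kind | 0.2952 | 0.2048 | 0.0638 | 0.0201 |
| Two of the same kind | 0.2638 | 0.1623 | 0.0277 | 0.0039 |

**2. The plateau condition is not sufficient.** Let $(\lambda_1,\lambda_2,\lambda_3)=(0.99,0.01,0.98)$ and $k=2$. The plateau condition holds, and the FKT rule selects $y_1,y_2$. Their Bayes error at equal priors exceeds $0.063$.

Now declare a target when $y_1^2+y_3^2>0.16$. The false alarm rate is at most $e^{-4}$, and the miss rate is at most $1-e^{-4/49}$. The average error is below $0.049$. Thus Theorem 3.2 of [8] does not hold as stated. Its proof improves one coordinate at a time, but a comparison of single filters on opposite sides need not survive the addition of another filter.

**3. The size of the loss.** At equal priors, let $e_{\rm FKT}$ be the error of the FKT choice and $e_*$ the least rank $k$ error. The classical Hellinger bounds give $e_{\rm FKT}\le\sqrt{e_*}$; see [9]. The exponent $1/2$ cannot be increased, even for $k=2$ under the plateau condition. To see this, use (8) with $x=(1,-1,1-\delta)$ and small $\delta>0$. The FKT error is $e^{-N+o(N)}$, while the first and third filters have error $e^{-(2-\delta)N+o(N)}$.

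**4. Extra filters need not repair the choice.** Fix $K\ge2$, and take $x=(K-1,-1,\dots,-1,\frac12)$, with $K-1$ negative entries. By (8), the first $K$ filters in the FKT order have equal-prior error $e^{-(K-1)N+o(N)}$. The two target filters have error $e^{-(K-1/2)N+o(N)}$. Thus two filters can outperform the first $K$ by an arbitrarily large factor.

## 5 Conclusion

For zero-mean Gaussian classes, the error of a filter bank depends on the sides of its eigenvalues as well as on their distances from $1/2$. A condition on partial sums describes exactly which arrangements of sides can be ranked for all distances and all target priors up to $1/2$. When the FKT selects only target filters, it is exactly optimal for these priors, and at all false alarm rates up to its equal-error rate.

When it selects both kinds, the best split can depend on the actual distances, and we do not give a closed form for it. We have also proved the equal-error comparison only with an all-positive bank as the better bank. Whether it extends to every pair in Theorem 3.3 remains open.

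## A Densities of Positive Gaussian Quadratic Forms

Single-crossing conditions of the following kind are classical in the study of skewness; see [15]. We prove the version needed in Lemma 3.9.

**Lemma A.1** *Let $f$ be the density of $\sum_{i=1}^k\tau_iZ_i^2$, where $k\ge1$ and all $\tau_i>0$. For every real $d$, there is a finite $t_0\ge0$ such that $f(d+x)-f(d-x)$ is nonpositive almost everywhere on $(0,t_0)$ and nonnegative almost everywhere on $(t_0,\infty)$.*

*Proof.* We may assume $d>0$. Put $b_i=1/(2\tau_i)$, ordered so that $b_1\le\dots\le b_k$. The Laplace transform of $f$ is proportional to $\prod_i(z+b_i)^{-1/2}$. In polar coordinates,

$$f(y)=Cy^{k/2-1}\int_{\mathbb S^{k-1}}\exp\Big(-y\sum_ib_i\theta_i^2\Big)\,d\theta,\qquad y>0.$$

For $k\le2$, this function is decreasing, and we take $t_0=d$.

Assume $k\ge3$, and put $s=f'/f$. The formula shows that $s>-b_k$ everywhere, and that $s>0$, $s'<0$ and $s''>0$ near zero. Let $y_0$ be the first zero of $s'$, with $y_0=\infty$ if there is none.

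*Step 1: $s''(y)>0$ for all finite $y$ in $(0,y_0]$.* Otherwise, let $x\le y_0$ be the first zero of $s''$, and write $s'(x)=-\omega^2\le0$. Set

$$g(y)=\frac{f(y)}{f(x)}e^{-s(x)(y-x)},\qquad r_i=b_i+s(x),\qquad G_i(y)=\int_0^ye^{-r_it}g(y-t)\,dt.$$

Then $g(x)=1$, $g'(x)=0$, $g''(x)=-\omega^2$ and $g'''(x)=0$. Also $G_i'=g-r_iG_i$.

Differentiating the Laplace transform of $f$ gives $2yg(y)=\sum_iG_i(y)$. Apply $\frac{d^3}{dy^3}+3\omega^2\frac d{dy}$ to this identity at $y=x$. The result is

$$0=\sum_i\left[r_i^2+2\omega^2-(r_i^3+3\omega^2r_i)G_i(x)\right].\tag{11}$$

A term with $r_i\le0$ is nonnegative. Consider a term with $r=r_i>0$. Since $(\log g)''=s'\le-\omega^2$ on $(0,x]$, we have $g(x-t)\le e^{-\omega^2t^2/2}$ for $0\le t<x$. Hence

$$G_i(x)<M(r):=\int_0^\infty e^{-rt-\omega^2t^2/2}\,dt.$$

Integration by parts gives

$$r^2+2\omega^2-(r^3+3\omega^2r)M(r)=\omega^6\int_0^\infty t^3e^{-rt-\omega^2t^2/2}\,dt\ge0.$$

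The term in (11) is therefore positive. Since $r_k>0$, this is a contradiction.

*Step 2: every set $\{s<-\theta\}$, with $\theta$ real, is an interval, possibly empty.* We use a factorization familiar from the theory of bell-shaped functions [11]. Let

$$S(z)=(z+b_1)^{-1/2}\prod_{i=2}^k(z+b_i)^{(-1)^{i+1}/2}.$$

For $\operatorname{Im}z>0$, the angles $\vartheta_i=\arg(z+b_i)\in(0,\pi)$ are nonincreasing in $i$. Thus

$$-2\arg S(z)=\vartheta_1+(\vartheta_2-\vartheta_3+\vartheta_4-\cdots)\in(0,2\pi).$$

So $S$ is analytic off $(-\infty,0]$, is positive on $(0,\infty)$, tends to zero at infinity, and has negative imaginary part in the upper half-plane. Such a function has the form $\int_{[0,\infty)}(z+b)^{-1}\mu(db)$ for a positive measure $\mu$ [14, Chapter 7]. It is therefore the Laplace transform of the log-convex function $f_0(y)=\int e^{-by}\mu(db)$, which is integrable because $S(0)<\infty$.

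Up to a constant, $f$ is obtained from $f_0$ by successive convolutions on $(0,\infty)$ with $e^{-b_3y},e^{-b_5y},\dots$. Call the successive results $f_1,f_2,\dots$, and put $h_j=f_j'+\theta f_j$. If $b$ is the rate used at step $j$, then

$$(e^{by}h_j)'=e^{by}h_{j-1}.$$

By log-convexity, $h_0$ is first nonpositive and then nonnegative, with either part possibly absent. Hence $\{h_1<0\}$ is an interval. For $j\ge2$, we have $h_j(0+)=0$. If $\{h_{j-1}<0\}$ is an interval, then $e^{by}h_j$ starts at zero and decreases only on that interval. So $\{h_j<0\}$ is also an interval, and induction proves the claim.

*Step 3: if $0<y_1<y_2$ and $f(y_1)=f(y_2)$, then $s(y_1)+s(y_2)>0$.* If $y_2\le y_0$, this follows from $\int_{y_1}^{y_2}s=0$ and the strict convexity in Step 1.

Suppose $y_2>y_0$. By Step 1, $s$ has a strict local minimum at $y_0$. By Step 2, it is then nondecreasing on $[y_0,\infty)$. It is negative there, because $f$ is integrable. Thus $f$ increases from zero to a unique mode below $y_0$, and then strictly decreases.

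Let $y_1'$ be the point left of the mode with $f(y_1')=f(y_0)$. Then $y_1<y_1'$, and the case already proved gives

$$s(y_1)+s(y_2)\ge s(y_1')+s(y_0)>0.$$

By Step 3, the function $\log f(d+x)-\log f(d-x)$ has positive derivative at each of its zeros in $(0,d)$. It therefore changes sign at most once, from negative to positive. For $x>d$, we have $f(d-x)=0$. This proves the lemma. ∎
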